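\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!70!black,citecolor=blue!70!black}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normop}[1]{\lVert#1\rVert_{\textup{op}}}
\newcommand{\normf}[1]{\lVert#1\rVert_{\textup{F}}}
\newcommand{\normtr}[1]{\lVert#1\rVert_{\textup{tr}}}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
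\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mmu}{\mathbf{U}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mxi}{\boldsymbol{\Xi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\tx}{\widetilde{\vx}}
\newcommand{\ns}{n_\star}
\newcommand{\muon}{\textsc{Muon}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Tr}{Tr}
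\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gate}{gate}

\title{Networks Memorize Before They Learn\\ Under \muon{}'s Spectral Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
With decoupled weight decay, the \muon{} optimizer confines each weight matrix to a spectral norm ball \cite{CLL25}, and this constraint is commonly read as a regularizer. We determine how many samples are needed before it acts as one. For ReLU networks of depth $L$ and width $m$ on high-dimensional Gaussian inputs in $\R^d$, the threshold is $d^2$ when $L=2$, $md$ when $L=3$, and $Lm^2$ when $L\geq4$, up to subpolynomial factors. Below the threshold, whatever the target, the smallest ball that can fit the training set contains no network that predicts appreciably better than a constant. Above it, training error controls test error. From depth four on, the constraint therefore needs about one sample per parameter to learn even a single neuron, whereas $O(Ld)$ samples suffice under a Frobenius norm penalty at every width. The proof stores the labels in locally decodable codes. It also shows that dense deep networks attain the Bubeck--Sellke law of robustness with a Lipschitz constant certified by their spectral norms. At depth two, we show that the threshold is already visible in the first step of \muon{}.
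\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

An optimizer affects both how fast a neural network is trained and which of the many networks that fit the data is returned. The second effect is of growing interest for \muon{} \cite{JJB24}, which orthogonalizes the momentum of each weight matrix and is now used to train large language models \cite{LSY25}. Chen, Li, and Liu \cite{CLL25} identified the problem that \muon{} solves. Using the \textsc{Lion}-$\mathcal{K}$ framework \cite{CLLL24}, they showed that decoupled weight decay $\lambda$ turns training into minimization over the spectral norm ball of radius $1/\lambda$, and they interpreted this constraint as implicit regularization.

Their analysis leaves open whether the constraint helps a network generalize. There is reason to hope so. Spectral norms bound the Lipschitz constant of a network, and their product is the leading factor in well-known margin bounds \cite{BFT17,NBS18}. However, those bounds also contain factors that grow with the width, and the lower bounds that accompany them use specially chosen inputs. Neither says what happens for a simple target on ordinary data.

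We settle this question for Gaussian inputs at every depth. Our contributions are listed below and described further in Section~\ref{sec:results}.

\paragraph{A sample threshold for the constraint.} The constraint begins to regularize at $d^2$ samples at depth two, at $md$ samples at depth three, and at $Lm^2$ samples at every larger depth (Theorem~\ref{thm:threshold}). Below the threshold, memorizing the sample takes a smaller radius than expressing any function of constant variance. This holds for every distribution of bounded labels, including noiseless ones.

\paragraph{A separation from Frobenius weight decay.} Below the threshold, every fit of least spectral norm has trivial test error. Fits of least Frobenius norm learn a single neuron from $O(Ld)$ samples in the same architecture (Corollary~\ref{cor:separation}).

\paragraph{The spectral cost of memorization.} We give matching bounds on the product of spectral norms needed to fit noise (Theorem~\ref{thm:cost}). At depths two and three it obeys a stronger law than that of Bubeck and Sellke \cite{BS21}. Deeper networks attain their law once there are at least $m^2$ samples.

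\paragraph{The first step of \muon{}.} At a random initialization of a two-layer network, with $d\ll n\ll d^2$ samples, only a vanishing fraction of \muon{}'s progress on the training error carries over to the test error. Nearly all of the progress of gradient descent does (Theorem~\ref{thm:step}).

\section{Related work}\label{sec:related}

\paragraph{Implicit bias of \muon{}.} The constrained view of \cite{CLL25} is closely tied to the Frank--Wolfe interpretations in \cite{PXA25,SW25}. Without weight decay, \muon{} is biased toward a large margin in the spectral norm, both for linear models \cite{FST25} and for smooth homogeneous networks \cite{GV26}. Recent papers study overfitting of spectral gradient descent \cite{BHI26} and the effect of batch noise on \muon{}'s simplicity bias \cite{JB26}. Our subject is the statistical content of the constraint itself in deep nonlinear networks.

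\paragraph{Norm-based generalization.} Products of Frobenius norms give bounds that are free of the width \cite{GRS18}. On a spectral norm ball, the bounds of \cite{BFT17,NBS18} ask for a number of samples quadratic in the width, and \cite{BFT17} raises the question of better lower bounds. Lower bounds linear in the width are known for worst-case inputs \cite{GRS18,VSS22}. Daniely and Granot \cite{DG19} shatter $\widetilde\Omega(d^2)$ points at width $d$ and normalized margin $d^{-1/2}$, which is the scale of our depth-two threshold. In our results the inputs are random, the labels may be highly structured, and the width may far exceed the dimension.

\paragraph{Memorization and robustness.} Without norm constraints, networks of width $m$ can memorize on the order of $m^2$ points \cite{YSJ19}. Bubeck and Sellke \cite{BS21} prove that fitting noisy labels with $p$ polynomially bounded parameters forces a Lipschitz constant of $\widetilde\Omega(\sqrt{nd/p})$, and our upper bound on test error adapts their isoperimetric argument. At depths two and three we store labels in a sum of outer products. This device appears in the quadratic construction of \cite{BLN21} and in the one-step memorization of \cite{Dan20}.

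\paragraph{Locally decodable codes.} At larger depths we use the classical decoding of Reed--Muller codes along lines; see \cite{Yek12}. Locally decodable codes were linked to slow uniform convergence of low-influence functions in \cite{BDG17}. Here the decoder must be run by layers of small spectral norm and addressed by Gaussian inputs.

\section{Main results}\label{sec:results}

We study ReLU networks with $L$ weight matrices and hidden layers of width $m$,
\begin{equation}\label{eq:network}
f(\vx)=\mw_L\,\sigma\bigl(\mw_{L-1}\cdots\sigma(\mw_1\tx)\bigr),\qquad \tx:=(1,\vx)\in\R^{d+1},
\end{equation}
where $\sigma(u):=\max(u,0)$. Given independent samples $(\vx_i,y_i)_{i\leq n}$ with $\vx_i\sim N(0,\mi_d/d)$ and $|y_i|\leq1$, the training and test errors are
\[
\calF(f):=\frac1n\sum_{i=1}^n(f(\vx_i)-y_i)^2,\qquad \calR(f):=\E\bigl[(\clip_1f(\vx)-y)^2\bigr].
\]
Here $\clip_c$ is the projection onto $[-c,c]$. Clipping can only lower the test error, so our lower bounds also hold without it.

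\muon{} moves each $\mw_\ell$ in the direction $\msgn(\mathbf{M}_\ell)-\lambda\mw_\ell$, where $\mathbf{M}_\ell$ is an average of negative gradients and $\msgn$ replaces nonzero singular values by one. The associated problem \cite{CLL25} is
\begin{equation}\label{eq:constrained}
\min\ \calF(f)\quad\text{s.t.}\quad\normop{\mw_\ell}\leq\frac1\lambda\text{ for all }\ell.
\end{equation}
For step sizes at most $1/\lambda$, iterates that start feasible remain feasible \cite[Proposition 1]{CLL25}.

We call $\prod_\ell\normop{\mw_\ell}$ the \emph{cost} of a network and write $\calN(B)$ for the functions \eqref{eq:network} of cost at most $B$. By homogeneity, the feasible functions in \eqref{eq:constrained} are exactly $\calN(\lambda^{-L})$. Layer-dependent radii would change only the value of $B$.

Every $f\in\calN(B)$ has variance at most $B^2/d$. Learning anything nonconstant thus requires cost of order $\sqrt d$, and this much is enough to express a single neuron. The question is whether memorization is cheaper. The answer depends on how $n$ compares with
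\begin{equation}\label{eq:threshold}
\ns:=\begin{cases}d^2&\text{if }L=2,\\ md&\text{if }L=3,\\ Lm^2&\text{if }L\geq4.\end{cases}
\end{equation}
In the following summaries, $\ll$, $\gg$, and $\approx$ allow polylogarithmic factors for $L\leq3$ and factors $m^{o(1)}$ for $L\geq4$. We assume $1\ll d\leq m$ and $L\leq m$.

\begin{theorem}[Informal, see Theorem~\ref{thm:threshold} and Corollary~\ref{cor:separation}]
If $n\ll\ns$, there is a weight decay at which the solutions of \eqref{eq:constrained} have training error near zero, while no feasible network predicts appreciably better than a constant. For every weight decay, some near-optimal point is equally uninformative. If $n\gg\ns$, every network of cost $O(\sqrt d)$ with small training error has small test error.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:cost}]
Let $n\ll\ns$, and let $n\geq m^2$ if $L\geq4$. The least cost of fitting $n$ random labels is $\approx1+\sqrt{nd/\ns}$.
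\end{theorem}

At depth two, the bottleneck is the rank of $\mw_1$. At depth three, the first layer can lift the input to about $m$ nearly orthogonal features. At depth four, there is room to compute an address, read a codeword from the corresponding column of a weight matrix, and decode one of its bits. Local decoding lets every column hold $m^{1-o(1)}$ labels, each readable at cost $m^{o(1)}$.

Section~\ref{sec:codes} builds this memory, and Section~\ref{sec:analysis} states and proves the formal theorems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Matrices and vectors are set in bold, and scalar functions act on vectors entrywise. We write $\norm{\cdot}$ for the Euclidean norm and $\normop{\cdot}$, $\normf{\cdot}$, $\normtr{\cdot}$ for the spectral, Frobenius, and nuclear norms. The standard basis vectors are $\ve_a$, the all-ones vector is $\mathbf{1}$, $[k]:=\{1,\dots,k\}$, and $\T:=\R/\mathbb{Z}$. We put $\vz:=\sqrt d\,\vx$, which is standard Gaussian. For a class $\calG$ and independent uniform signs $s_i$, let
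\[
\Rad(\calG):=\E\sup_{f\in\calG}\frac1n\sum_{i=1}^ns_if(\vx_i),
\]
where the expectation is over the signs and the sample.

\paragraph{Standard tools.} We use the following known results.

\begin{fact}[Gaussian concentration \cite{BLM13}]\label{fact:gauss}
Let $\vx\sim N(0,\mi/d)$ in any dimension, and let $g$ be $B$-Lipschitz. Then $\Var g(\vx)\leq B^2/d$, and $g(\vx)$ is sub-Gaussian with variance proxy $B^2/d$. For $N$ such functions, $\E\max_j(g_j-\E g_j)\leq B\sqrt{2\log(N)/d}$.
\end{fact}

\begin{fact}[Matrix Bernstein \cite{Tro12}]\label{fact:bernstein}
Let $\mz_i$ be independent centered $a\times b$ matrices with $\normop{\mz_i}\leq R$. Suppose that $\sum_i\E\mz_i\mz_i^\top$ and $\sum_i\E\mz_i^\top\mz_i$ have spectral norm at most $v$. Then
\[
\Pr\Bigl(\bigl\lVert\textstyle\sum_i\mz_i\bigr\rVert_{\textup{op}}\geq u\Bigr)\leq(a+b)\exp\Bigl(-\dfrac{u^2}{2v+2Ru/3}\Bigr).
\]
Integrating the tail gives $\E\normop{\sum_i\mz_i}^2=O(v\log(a+b)+R^2\log^2(a+b))$.
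\end{fact}

\begin{fact}[{\cite[Chapter 26]{SB14}}]\label{fact:rad}
With probability at least $1-\eps$, every $f\in\calG$ satisfies
\[
\calR(f)\leq\calF(f)+8\Rad(\calG)+O\bigl(\sqrt{\log(2/\eps)/n}\bigr).
\]
This is the usual Rademacher bound for the clipped loss, which is $4$-Lipschitz and at most $4$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{GRS18}}]\label{fact:grs}
For $\vx\sim N(0,\mi_d/d)$, the class of networks \eqref{eq:network} with $\prod_\ell\normf{\mw_\ell}\leq B$ has Rademacher complexity $O(B\sqrt{L/n})$.
\end{fact}

\subsection{Assumptions}

\begin{assumption}[Data]\label{assume:data}
The samples are independent copies of $(\vx,y)$, where $\vx\sim N(0,\mi_d/d)$ and $|y|\leq1$. The conditional law of $y$ given $\vx$ is arbitrary.
\end{assumption}

Fix an accuracy $\eps\in(0,1/4]$ and set $\eta:=\eps^2/200$. For a sufficiently large constant $C$ depending only on $\eps$, define the slack factor
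\[
\Lambda:=\begin{cases}C(\log d)^2&\text{if }L=2,\\ C(\log m)^C&\text{if }L=3,\\ C\exp\bigl(C\sqrt{\log m\log\log m}\bigr)&\text{if }L\geq4.\end{cases}
\]

\begin{assumption}[Dimensions]\label{assume:dims}
We have $2\leq L\leq m$, $d\geq3$, and $\Lambda\leq d\leq m$.
\end{assumption}

Both assumptions are in force until Section~\ref{ssec:step}. Since $d\geq C$, we may take $d$ and $m$ larger than any given constant depending on $\eps$. Constants in $O_\eps(\cdot)$ do not depend on $C$.

For $L\geq3$, put $\omega:=\lceil\log_2m\rceil+1$. By Poisson summation, each coordinate of $\omega\vz\bmod1$ has density at most $\sum_{j\in\mathbb{Z}}e^{-2\pi^2\omega^2j^2}\leq1+\frac1{2m}$. Hence
\begin{equation}\label{eq:torus}
\omega\vz\bmod1\text{ has density at most }2\text{ on }\T^d.
\end{equation}
Let $\calE$ be the event that all coordinates of $\vz_1,\dots,\vz_n$ lie in $[-\omega,\omega]$. If $n\leq m^3$, then
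\begin{equation}\label{eq:event}
\Pr(\calE^c)\leq2m^4e^{-\omega^2/2}\leq\eps/4.
\end{equation}

\section{Background on spectrally constrained networks}\label{sec:background}

We assemble networks from smaller ones. A \emph{network of depth $\ell$} is a map $\vv\mapsto\ma_\ell\sigma(\cdots\sigma(\ma_1\vv))$, possibly vector valued. Its \emph{width} is the size of its largest hidden layer, and its \emph{cost} is $\prod_j\normop{\ma_j}$. It has no biases, so constants must be supplied as inputs. Narrow layers can be filled out with zeros.

\subsection{Operations on networks}

Positive scalars can be moved between layers. This gives three rules.
\begin{itemize}
\item \textbf{Composition.} Merging adjacent linear maps, networks of depths $\ell$ and $\ell'$ compose to one of depth $\ell+\ell'-1$. Its cost is at most the product of the costs.
\item \textbf{Parallel evaluation.} Networks of equal depth on disjoint inputs can be run side by side. Scale all but the last matrix of each to norm at most one, and take block-diagonal matrices. Layer sizes add, and the cost is at most the \emph{largest} of the costs.
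\item \textbf{Delay.} A vector $\vv\in\R^k$ can be carried through any number of hidden layers of size $2k$ at total cost $2$. Form $(\sigma(\vv),\sigma(-\vv))$, apply identity matrices, and subtract. A nonnegative vector can be carried at cost $1$.
\end{itemize}

\subsection{Two building blocks}

The first block multiplies a number by a sign. Define
\begin{equation}\label{eq:gate}
\gate(u,v):=\tfrac12\bigl(|u+v|-|u-v|\bigr)=\sgn(v)\clip_{|v|}(u).
\end{equation}

\begin{lemma}\label{lem:gate}
If $\mmu$ and $\mv$ have $r$ rows, then $(\vp,\vp')\mapsto\gate(\mmu\vp,\mv\vp')$ is a network of depth $2$, width $4r$, and cost at most $2\max(\normop{\mmu},\normop{\mv})$.
\end{lemma}

\begin{proof}
The four preactivation vectors $\pm\mmu\vp\pm\mv\vp'$ have total squared norm $4\norm{\mmu\vp}^2+4\norm{\mv\vp'}^2$. The rows of the second matrix have disjoint supports and four entries $\pm\frac12$ each, so that matrix has norm one.
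\end{proof}

The second block applies piecewise linear functions at a cost independent of their number. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:ridge}
Let $\kappa,P,R\geq1$. Let $\psi_1,\dots,\psi_r:\R\to[-1,1]$ be $\kappa$-Lipschitz and piecewise linear, each with at most $P$ breakpoints, all in $[-R,R]$. Then
\[
(1,\vu/\sqrt r)\mapsto\bigl(1,\psi_1(u_1)/\sqrt r,\dots,\psi_r(u_r)/\sqrt r\bigr)
\]
is computed by a network of depth $2$, width at most $rP+1$, and cost at most $12\kappa PR$.
\end{lemma}

\section{\muon{} meets locally decodable codes}\label{sec:codes}

This section builds the memory used for $L\geq4$. Put
\[
\Upsilon:=\exp\sqrt{\log m\log\log m},\qquad t:=\Bigl\lceil\sqrt{\log m/\log\log m}\Bigr\rceil,
\]
so that $m^{1/t}\leq\Upsilon$ and $(\log m)^t\leq\Upsilon^2$. Call a quantity \emph{mild} if it is at most $\Upsilon^{O_\eps(1)}$. Let $q$ be the largest power of two with $q^t\leq m/\Upsilon^{C_0}$, where $C_0=C_0(\eps)$ is fixed in Section~\ref{ssec:deep}. Set
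\[
M:=q^t,\qquad h:=\lfloor q/(2t)\rfloor,\qquad D:=h^t.
\]
For large $m$, we have $h\geq q/(4t)$ and
\begin{equation}\label{eq:params}
(\log m)^2\leq q\leq\Upsilon,\qquad \frac{m}{\Upsilon^{C_0+2}}\leq\frac{m}{(8t)^t\Upsilon^{C_0}}\leq D\leq M\leq\frac m{\Upsilon^{C_0}}.
\end{equation}
The exponents in the mild bounds of this section do not depend on $C_0$.

\subsection{A code with a flat spectrum}

Let $\F$ be the field with $q$ elements and $\chi:\F\to\{\pm1\}$ a nontrivial additive character. The Fourier transform
\[
\widehat c(\xi):=M^{-1/2}\sum_{u\in\F^t}c(u)\chi(\xi\cdot u)
\]
is an orthogonal involution on real functions on $\F^t$. Fix $A\subseteq\F$ of size $h$, and identify $[D]$ with $A^t$.

\begin{lemma}\label{lem:code}
For every table $g:[D]\times[D]\to\{\pm1\}$, there are functions $c_{a,s}:\F^t\to\{\pm1\}$, indexed by $a\in[D]$ and $s\in\F\setminus\{0\}$, with the following properties.
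\begin{itemize}
\item (local decoding) $\prod_{s\neq0}c_{a,s}(b+sv)=g(a,b)$ for all $a$, all $b\in A^t$, and all $v\in\F^t$.
\item (flatness) $|\widehat c_{a,s}(\xi)|\leq q$ for all $a,s,\xi$.
\item (spectral bound) For each $s$, the $M\times D$ matrix $\mc_s$ with columns $c_{a,s}/\sqrt M$ has $\normop{\mc_s}\leq q$.
\end{itemize}
\end{lemma}

\begin{proof}
By interpolation on $A^t$, there is a polynomial $P_a$ of degree less than $h$ in each variable with $\chi(P_a(b))=g(a,b)$ for $b\in A^t$. Its total degree is at most $q/2$. Let the $S_a$ be independent uniformly random polynomials of total degree at most $q/2$, and set
\[
c_{a,s}(u):=\chi\bigl(P_a(u)+sS_a(u)\bigr).
\]
The polynomial $s\mapsto P_a(b+sv)+sS_a(b+sv)$ has degree at most $q/2+1\leq q-2$, so its values sum to zero over $\F$. In characteristic two, its sum over $s\neq0$ therefore equals its value $P_a(b)$ at $s=0$. Applying $\chi$ proves local decoding.

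Given $q/2$ distinct points, a product of fewer than $q/2$ affine functions vanishes at all but any chosen one. So the values of $S_a$ are $(q/2)$-wise independent and uniform. For fixed $a$ and $s\neq0$, the same is true of the signs $c_{a,s}(u)$. With $k:=q/2$, which is even, the $k$th moment of $\widehat c_{a,s}(\xi)$ is that of a normalized Rademacher sum, and is at most $k^{k/2}$. Thus $\Pr(|\widehat c_{a,s}(\xi)|>q)\leq q^{-q/4}$.

The columns of $\mc_s$ are independent centered unit vectors with covariance $\mi/M$. Since $D\leq M$, Fact~\ref{fact:bernstein} applies to $\mc_s=\sum_a(c_{a,s}/\sqrt M)\ve_a^\top$ with $v=R=1$. It gives $\Pr(\normop{\mc_s}>q)\leq2Me^{-q}$. The total failure probability is at most $qM^2q^{-q/4}+2qMe^{-q}$, which is less than one by \eqref{eq:params}.
\end{proof}

\subsection{Decoding in three layers}

The decoder must shift a codeword by the query $b$. In the Fourier basis this shift is an entrywise multiplication by signs, which one layer of gates can perform.

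\begin{proposition}\label{prop:lookup}
For every $g:[D]\times[D]\to\{\pm1\}$, there is a network $G$ of depth $3$, width at most $4qM$, and cost at most $24q^4$ such that $G(1,\ve_a,\ve_b)=g(a,b)$ for all $a,b$. Moreover, $|G|\leq1$ on every input whose first coordinate is $1$.
\end{proposition}

\begin{proof}
Define matrices with rows indexed by the pairs $(s,\xi)$, $s\neq0$, by
\[
\mmu_{(s,\xi),a}:=\widehat c_{a,s}(\xi)/\sqrt M,\qquad \mv_{(s,\xi),b}:=q\,\chi(\xi\cdot b)/\sqrt M.
\]
The spectral bound gives $\normop{\mmu}\leq q^{3/2}$. The columns of $\mv$ are orthogonal, so $\normop{\mv}\leq q^{3/2}$ as well. By flatness and \eqref{eq:gate}, the vector $\gate(\mmu\ve_a,\mv\ve_b)$ has entries $\chi(\xi\cdot b)\widehat c_{a,s}(\xi)/\sqrt M$. Lemma~\ref{lem:gate} computes it at cost $2q^{3/2}$, with the constant $1$ carried in parallel.

For each $s$, the Fourier transform turns the corresponding block into the function $w\mapsto c_{a,s}(b+w)/\sqrt M$. Reindex this block by $w=sv$ and add the blocks. Together these steps form a linear map of norm at most $\sqrt q$, whose output is
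\[
\bigl(u_v/\sqrt M\bigr)_{v\in\F^t},\qquad u_v:=\sum_{s\neq0}c_{a,s}(b+sv).
\]
A product of $q-1$ signs with sum $u$ equals $(-1)^{(q-1-u)/2}$. Let $\psi$ interpolate these values linearly at the odd integers in $[-(q-1),q-1]$ and be constant on either side. By local decoding, $\psi(u_v)=g(a,b)$ for every $v$. Apply Lemma~\ref{lem:ridge} with $r=M$, $\kappa=1$, and $P=R=q$, and take the inner product of the last $M$ outputs with $\mathbf{1}/\sqrt M$. The result is $g(a,b)$, at total cost at most $2q^{3/2}\cdot\sqrt q\cdot12q^2$. On any input with first coordinate $1$, the result is an average of values of $\psi$ and lies in $[-1,1]$.
\end{proof}

\subsection{Using every layer}

To use all $Lm^2$ parameters, we place different tables at different depths. The routing between them must not lose a constant factor per layer. We achieve this with a projection that acts as the identity unless its table is selected.

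\begin{lemma}\label{lem:route}
Let $G_1,\dots,G_J:\R^k\to\R$ be networks of depth $3$, width at most $w$, and cost at most $1$. There is a network $G$ of depth $5J+2$, width at most $w+8k+J+4$, and cost at most $16$ such that $G(\vv,\ve_j)=G_j(\vv)$ whenever $j\in[J]$ and $\norm{\vv}_1\leq1$.
\end{lemma}

\begin{proof}
Let $O(p,o):=(p+o,p-o)/\sqrt2$, an orthogonal involution, and let $\Pi:=O\circ\sigma\circ O$. For $p,o\geq0$,
\[
\Pi(p,o)=\begin{cases}(p,o)&\text{if }p\geq o,\\ \bigl(\frac{p+o}2,\frac{p+o}2\bigr)&\text{if }p\leq o.\end{cases}
\]
Let $k'\in[k,2k)$ be a power of two, and let $\mh$ consist of $k$ columns of the orthogonal Hadamard matrix of order $k'$. The network maintains three nonnegative registers: a bus $\vp\in\R^{2k'}$, controls $\gamma_1,\dots,\gamma_J$, and accumulators $\alpha_+,\alpha_-$. The first hidden layer sets
\[
\vp=\sigma\bigl((\mh\vv,-\mh\vv)/\sqrt2\bigr),\qquad(\gamma_1,\dots,\gamma_J)=\ve_j,\qquad\alpha_\pm=0.
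\]
The entries of $\vp$ are at most $1/\sqrt{2k'}$. Stage $i=1,\dots,J$ performs the following steps and carries all unused registers unchanged.
\begin{enumerate}
\item Replace $\gamma_i$ by the vector $\vo:=\gamma_i\mathbf{1}/\sqrt{2k'}\in\R^{2k'}$. Apply $\Pi$ to each pair of corresponding entries of $\vp$ and $\vo$.
\item Split $\vo$ into halves $\vo_+,\vo_-$, and replace it by $g:=G_i\bigl(\mh^\top(\vo_+-\vo_-)/\sqrt2\bigr)$. Then replace $g$ by $(\sigma(g),\sigma(-g))/\sqrt2$.
\item Apply $\Pi$ to the two pairs $(\alpha_\pm,\sigma(\pm g)/\sqrt2)$, and keep the first entries as the new $\alpha_\pm$.
\end{enumerate}
These steps use one, three, and one hidden layers. Once the matrices of $G_i$ are scaled to norm at most one, every linear map involved is a contraction.

If $i\neq j$, then $\vo=0$ and $g=0$, so the stage changes neither $\vp$ nor $\alpha_\pm$. Stage $j$ therefore starts from their initial values. It has $\vp\leq\vo$ entrywise, so step 1 produces $\vo_+-\vo_-=\mh\vv/(2\sqrt2)$. By homogeneity $g=G_j(\vv)/4$, and step 3 gives $\alpha_\pm=\sigma(\pm g)/(2\sqrt2)$. The output $8\sqrt2(\alpha_+-\alpha_-)$ equals $G_j(\vv)$, and this last linear map has norm $16$.
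\end{proof}

\subsection{Addresses from Gaussian inputs}

Divide $\T$ into $h$ equal arcs. For $\vz\in\R^u$, the \emph{address} $a(\vz)\in[h]^u$ lists the arcs that contain the coordinates of $\omega\vz\bmod1$. A coordinate $z$ is \emph{clear} if $\omega z\bmod 1$ is at distance at least $\eta/(th)$ from every endpoint. By \eqref{eq:torus}, a standard Gaussian coordinate fails to be clear with probability at most $4\eta/t$.

One hidden layer suffices to approximate the indicator vector of the address. The proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:hash}
Let $1\leq u\leq t$, and let $\zeta\in(0,1)$ with $1/\zeta$ mild. There is a network of depth $2$, mild cost, and width at most $D$ times a mild factor, that maps $(1,\vz)\in\R^{1+u}$ to a vector $(1,\widetilde\Psi(\vz))$. If all coordinates of $\vz$ are clear and lie in $[-\omega,\omega]$, then $\norm{\widetilde\Psi(\vz)-\ve_{a(\vz)}}\leq\zeta$.
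\end{lemma}

\section{Generalization analysis of \muon{}'s constraint}\label{sec:analysis}

The analysis has three parts.
\begin{itemize}
\item Section~\ref{ssec:upper} bounds the Rademacher complexity of the feasible set in terms of $\ns$.
\item Sections~\ref{ssec:shallow} and \ref{ssec:deep} memorize nearly $\ns$ samples at cost below $\sqrt d$.
\item Section~\ref{ssec:threshold} deduces the main theorems, and Section~\ref{ssec:step} examines the first step of \muon{}.
\end{itemize}

\subsection{Uniform convergence above the threshold}\label{ssec:upper}

\begin{proposition}\label{prop:rad}
We have $\Rad(\calN(1))=O\bigl(\sqrt{\ns\log(Ln)/(nd)}\bigr)$. The logarithm can be omitted when $L=2$.
\end{proposition}

\begin{proof}
Take every weight matrix to have norm at most one. If $\norm{\va}\leq1$ and $\normf{\mw}\leq\rho$, then the rows $\vw_j$ of $\mw$ satisfy $\sum_j|a_j|\norm{\vw_j}\leq\rho$. For fixed vectors $\vv_i$, homogeneity and the contraction inequality give
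\begin{equation}\label{eq:onelayer}
\E\sup_{\va,\mw}\Bigl|\sum_is_i\va^\top\sigma(\mw\vv_i)\Bigr|\leq\rho\,\E\sup_{\norm{\vw}\leq1}\Bigl|\sum_is_i\sigma(\inprod{\vw}{\vv_i})\Bigr|\leq2\rho\Bigl(\sum_i\norm{\vv_i}^2\Bigr)^{1/2}.
\end{equation}
Since $\normf{\mw_1}\leq\sqrt{d+1}$ and $\E\norm{\tx}^2=2$, this proves the case $L=2$.

Let $L\geq3$ and $\zeta:=1/(L\sqrt n)$. The unit ball of a $k$-dimensional normed space has a $\zeta$-net of size $(3/\zeta)^k$. Round $\mw_1$ to such a net if $L=3$, and round every matrix if $L\geq4$. Rounding changes $f(\vx)$ by at most $L\zeta\norm{\tx}$, so it changes the complexity by at most $\sqrt{2/n}$. Since $|\E f|\leq\sqrt2$, replacing $f$ by $f-\E f$ changes it by at most another $\sqrt{2/n}$.

Group the rounded networks according to their rounded matrices. This gives $N$ families $\calG$, with $\log N\leq2\ns\log(3/\zeta)$. Fix the signs and define
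\[
Z_\calG:=\sup_{f\in\calG}\frac1n\sum_{i=1}^ns_i\bigl(f(\vx_i)-\E f\bigr).
\]
This is an $n^{-1/2}$-Lipschitz function of $(\vx_1,\dots,\vx_n)$. By Fact~\ref{fact:gauss},
\[
\E\max_\calG Z_\calG\leq\max_\calG\E Z_\calG+\sqrt{\frac{2\log N}{nd}}.
\]
If $L\geq4$, each family is a singleton and $\E Z_\calG=0$. If $L=3$, split the sum according to the sign of $s_i$ and symmetrize each part. Then \eqref{eq:onelayer}, with $\vv_i=\sigma(\mw_1\tx_i)$ and $\rho=\sqrt m$, gives $\E Z_\calG\leq8\sqrt{2m/n}$. Since $m=\ns/d$ in this case, the proof is complete.
\end{proof}

\subsection{Memorization at depths two and three}\label{ssec:shallow}

Let $\vx'$ and $\vx''$ be disjoint blocks of coordinates of $\vx$ of equal size. We apply the same feature map to both and store the labels in a bilinear form.

\begin{definition}
An odd map $\phi$ with values in $\R^r$ is \emph{spread} if, with $\vs:=\sgn(\phi)/\sqrt r$ and all maps evaluated at $\vx'$,
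\[
\E\,\phi\phi^\top\preceq\frac2r\mi,\qquad\E\,\vs\vs^\top\preceq\frac2r\mi,\qquad\Pr\bigl(\sqrt r|\phi_k|\leq u\bigr)\leq2u\quad\text{for all }k\in[r],\ u>0.
\]
\end{definition}

\begin{lemma}\label{lem:bilinear}
There is $\tau=O_\eps(\sqrt{1+n/r}\,\log(2r))$ with the following property. Suppose that $\phi$ is spread and $\kappa$-Lipschitz, with $\kappa\tau\leq\sqrt{\eta d}$. With probability at least $1-\eps/2$, some network of depth $2$, width $4r$, and cost at most $2\tau$, applied to $(\phi(\vx'),\phi(\vx''))$, has training error at most $\eps$.
\end{lemma}

\begin{proof}
Write $\phi_i',\phi_i'',\vs_i',\vs_i''$ for the features and sign vectors of sample $i$. Define
\[
\rho_i:=\inprod{\vs_i''}{\phi_i''},\qquad\mz_i:=\frac{y_i\,\vs_i'(\vs_i'')^\top}{\max(\rho_i,\eta)},\qquad\mq:=\sum_{i=1}^n(\mz_i-\E\mz_i),\qquad\mq_i:=\mq-\mz_i.
\]
The matrix $\mq_i$ is independent of sample $i$. We have $\normop{\mz_i}\leq1/\eta$, and both $\E\mz_i\mz_i^\top$ and $\E\mz_i^\top\mz_i$ are at most $2\mi/(\eta^2r)$. By Fact~\ref{fact:bernstein}, there is $1\leq\beta=O_\eps(\sqrt{1+n/r}\,\log(2r))$ such that $\E\normop{\mq}^2\leq\beta^2$ and $\E\normop{\mq_i}^2\leq\beta^2$. Set $\tau:=2\beta/\eta^2$ and
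\[
H_\mq(\vx):=\frac1{\sqrt r}\sum_{k=1}^r\gate\bigl((\mq\phi(\vx''))_k,\ \tau\phi_k(\vx')\bigr).
\]
By Lemma~\ref{lem:gate}, this is a network in the features of cost at most $2\max(\normop{\mq},\tau)$. We compare $H_\mq(\vx_i)$ with $H_{\mq_i}(\vx_i)$.

\emph{The other samples contribute little.} Given $\mq_i$, the function $H_{\mq_i}$ is odd in $\vx'$, so it has mean zero. It is $2\kappa\max(\normop{\mq_i},\tau)$-Lipschitz. By Fact~\ref{fact:gauss},
\[
\E H_{\mq_i}(\vx_i)^2\leq\frac{4\kappa^2(\beta^2+\tau^2)}d\leq8\eta.
\]

\emph{Sample $i$ contributes its label.} Let $\vu:=\mq_i\phi_i''$. Then $\mq\phi_i''=\vu+y_i\min(\rho_i/\eta,1)\vs_i'$. Clipping is nondecreasing and $1$-Lipschitz, so \eqref{eq:gate} gives, almost surely,
\[
H_\mq(\vx_i)-H_{\mq_i}(\vx_i)=y_i\min(\rho_i/\eta,1)\cdot\frac1r\sum_{k=1}^r\theta_k,\qquad\theta_k\in[0,1].
\]
Here $\theta_k=1$ whenever $|u_k|+1/\sqrt r\leq\tau|\phi_{i,k}'|$. In particular, $\theta_k=1$ if $\sqrt r|\phi_{i,k}'|>\eta$ and $\sqrt r|u_k|\leq\beta/\eta$. The expected fraction of indices violating the first condition is at most $2\eta$. Since $\E\norm{\vu}^2\leq2\beta^2$, the expected fraction violating the second is at most $2\eta^2$.

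The number $\rho_i$ is the average of the $\sqrt r|\phi_{i,k}''|$. If $\rho_i<\eta$, at least half of these are below $2\eta$, which has probability at most $8\eta$ by Markov's inequality. Hence the last display equals $y_i(1-e_i)$ for some $e_i\in[0,1]$ with $\E e_i\leq12\eta$.

Combining the two estimates, $\E\calF(H_\mq)\leq16\eta+24\eta=\eps^2/5$. Thus $\calF(H_\mq)>\eps$ has probability at most $\eps/5$. Finally, $\normop{\mq}>\tau$ has probability at most $\eta^4/4$.
\end{proof}

\begin{proposition}\label{prop:shallow}
Let $L\in\{2,3\}$ and $n\leq\ns/\Lambda$. Put $B_0:=\sqrt{\frac\Lambda2(1+nd/\ns)}$, so that $B_0\leq\sqrt d$. With probability at least $1-\eps$, some $f\in\calN(\eps B_0)$ has $\calF(f)\leq\eps$.
\end{proposition}

\begin{proof}
\emph{Depth two.} Take blocks of size $r:=\lfloor d/4\rfloor$ and $\phi(\vx'):=\vz'/\sqrt r$. This linear map is spread and has norm $\kappa\leq3$. For large $C$ we have $\kappa\tau\leq\sqrt\eta B_0$, so Lemma~\ref{lem:bilinear} applies. It gives a network of width $4r\leq m$ and cost at most $2\kappa\tau\leq\eps B_0$.

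\emph{Depth three.} Let each of $\vx',\vx''$ consist of $g:=\lfloor d/(2\omega)\rfloor$ groups of $\omega$ coordinates, and let $r:=\lfloor m/(20\omega^3)\rfloor$. Choose a matrix $\mxi$ with $r$ distinct nonzero rows in $\{0,1\}^{g\omega}$, each supported in one group, with at most $\lceil r/g\rceil$ rows per group. This is possible because $2^\omega>m$. The matrix is block diagonal, so
\[
\frac dr\normop{\mxi}^2\leq\omega\Bigl(\frac dg+\frac dr\Bigr)=O(\omega^4).
\]
Let $T$ be the odd $1$-periodic triangle wave with $T(u)=4u$ on $[-\frac14,\frac14]$ and range $[-1,1]$. Define
\[
\phi(\vx'):=T(\omega\mxi\vz')/\sqrt r.
\]
This map is odd and $\kappa$-Lipschitz with $\kappa=O(\omega^3)$.

Any two rows of $\mxi$ are linearly independent integer vectors. If $\omega\vz'\bmod1$ were uniform, the entries of $\sqrt r\phi$ would therefore be pairwise independent and uniform on $[-1,1]$. By \eqref{eq:torus}, the true expectation of a nonnegative function of $\phi$ is at most twice its value in that case. Hence $\phi$ is spread.

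On $\calE$, every argument of $T$ at a sample point lies in $[-\omega^3,\omega^3]$. Apply Lemma~\ref{lem:ridge} to $2r$ copies of $T\circ\clip_{\omega^3}$, which has at most $6\omega^3$ breakpoints. This computes $(\phi(\vx'),\phi(\vx''))$ from $\tx$ at every sample point, with depth $2$, width $12r\omega^3+1\leq m$, and cost $\Gamma=\omega^{O(1)}$.

For large $C$, both $\kappa\tau$ and $\Gamma\tau$ are at most $\sqrt\eta B_0$. Composing with Lemma~\ref{lem:bilinear} gives a network of depth $3$ and cost at most $2\Gamma\tau\leq\eps B_0$. The probability bound follows from \eqref{eq:event}.
\end{proof}

\subsection{Memorization at depth four and beyond}\label{ssec:deep}

A single table addressed by $\vz=\sqrt d\,\vx$ costs more than $\sqrt d$. To get below $\sqrt d$, we store each label in many tables addressed by disjoint sets of coordinates and average the results.

For $I\subseteq[d]$, write $\vv_I:=(\mathbf{1},\vz_I)\in\R^{2|I|}$, which includes one constant for each coordinate. For disjoint sets $I_1,\dots,I_k$,
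\begin{equation}\label{eq:lift}
\tx\mapsto(\vv_{I_1},\dots,\vv_{I_k})\text{ is linear with norm at most }\sqrt d.
\end{equation}

\begin{proposition}\label{prop:deep}
There is a mild integer $\Lambda_0\geq4$ with the following property. Let $4\leq\ell\leq m$, $n\leq\ell m^2/\Lambda_0$, and $|I|=\Lambda_0$. There is a sample-dependent network $U$ with input $\vv_I$, depth at most $\ell$, width at most $m/2$, and cost at most $\eps/4$, such that $\E[\mathbf{1}_\calE\,\calF(U)]\leq56\eta$.
\end{proposition}

\begin{proof}
\emph{Tables.} If $\ell<5h+4$, let $t_0:=0$. Otherwise let $t_0\leq t$ be the largest integer with $5h^{t_0}+4\leq\ell$. Put $J:=h^{t_0}$ and $N:=JD^2$. Then $J\geq\min(D,\ell/(9h))$.

Every table $g:[J]\times[D]\times[D]\to\{\pm1\}$ can be read from $(\ve_j,\ve_a,\ve_b)$ and constant inputs by a network of width $O(qM)$ and cost at most $\Gamma_1=O(q^4)$, with $\Gamma_1\geq1$. For $J=1$ this is Proposition~\ref{prop:lookup}, and $\ve_j$ is omitted. For $J>1$, apply Lemma~\ref{lem:route} to $J$ normalized copies of that network with $\vv=(1,\ve_a,\ve_b)/3$, and undo the scaling. Then apply $\clip_1$ by Lemma~\ref{lem:ridge}, using a second constant carried in parallel. The depth is $3$ in the first case and $5J+3$ in the second. In both cases the output lies in $[-1,1]$ whenever the constant inputs equal $1$.

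\emph{Readers.} Precede the table by parallel networks from Lemma~\ref{lem:hash}, with $\zeta:=\eta/(3\Gamma_1)$, acting on disjoint sets of $t_0$, $t$, and $t$ coordinates. The first is omitted if $t_0=0$. We call the result a \emph{reader} and the triple of addresses its \emph{cell}.

A reader has depth at most $\ell$, cost at most some mild $\Gamma\geq1$, and width at most $M$ times a mild factor. Its output always lies in $[-1,1]$. If its coordinates are clear and lie in $[-\omega,\omega]$, its output is within $3\zeta\Gamma_1=\eta$ of the table entry in its cell.

\emph{Averaging.} Let $U$ be the average of $K:=\lceil\Gamma^2/\eta\rceil$ readers on disjoint coordinates, each with its own table and constants. Parallel evaluation costs at most $\Gamma$, and averaging has norm $K^{-1/2}$. So $U$ has cost at most $\sqrt\eta\leq\eps/4$.

The width of $U$ is at most $M\Upsilon^c$ with $c$ independent of $C_0$. We now fix $C_0:=c+1$, which makes the width at most $m/2$. By \eqref{eq:params} and $\ell\leq m$, the ratio $\ell m^2/N$ is mild, uniformly in $\ell$. We can therefore choose a mild $\Lambda_0\geq3tK$ such that $n\leq\ell m^2/\Lambda_0$ implies $2n/N\leq\eta$.

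\emph{Filling the tables.} Call $(i,k)\in[n]\times[K]$ \emph{good} if the coordinates of $\vz_i$ seen by reader $k$ are clear and no other sample has the same cell in that reader. By \eqref{eq:torus}, a pair fails to be good with probability at most
\[
3t\cdot\frac{4\eta}t+\frac{2n}N\leq13\eta.
\]
For each $i$, choose signs $g_{i1},\dots,g_{iK}$ whose average is within $1/K\leq\eta$ of $y_i$. For each good pair $(i,k)$, write $g_{ik}$ in the cell of sample $i$ in table $k$. These assignments do not conflict. Fill all remaining cells with $1$.

Let $b_i$ be the fraction of $k$ for which $(i,k)$ is not good. On $\calE$, the error of $U$ at sample $i$ is at most $2\eta+2b_i$, and it is also at most $2$. Its square is thus at most $4\eta+4b_i$, which has expectation at most $56\eta$.
\end{proof}

\subsection{The sample threshold}\label{ssec:threshold}

\begin{theorem}\label{thm:threshold}
Under Assumptions~\ref{assume:data} and \ref{assume:dims}, let $\ns$ be given by \eqref{eq:threshold}.
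\begin{enumerate}
\item[(a)] Every $f\in\calN(\eps\sqrt d)$ has $\calR(f)\geq\Var(y)-2\eps$. If $n\leq\ns/\Lambda$, then with probability at least $1-\eps$, some $f\in\calN(\eps\sqrt d)$ has $\calF(f)\leq\eps$.
\item[(b)] If $n\geq\Lambda\ns$, then with probability at least $1-\eps$, every $f\in\calN(\sqrt d/\eps)$ has $\calR(f)\leq\calF(f)+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\bar f:=\clip_1f$. Fact~\ref{fact:gauss} gives $\Var\bar f\leq\eps^2$, so
\[
\calR(f)\geq\Var(y-\bar f)\geq\Var(y)-2\sqrt{\Var(y)\Var(\bar f)}\geq\Var(y)-2\eps.
\]
For $L\leq3$, the second claim follows from Proposition~\ref{prop:shallow}. For $L\geq4$, take $C$ large enough that $\Lambda\geq16\Lambda_0$, and apply Proposition~\ref{prop:deep} with $\ell=L$. Delay the output to depth $L$ and precompose with \eqref{eq:lift}. The cost is at most $2\cdot\frac\eps4\cdot\sqrt d$. By Markov's inequality and \eqref{eq:event}, the training error exceeds $\eps$ with probability at most $56\eta/\eps+\eps/4\leq\eps$.

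(b) We have $\Rad(\calN(B))=B\Rad(\calN(1))$. The bound of Proposition~\ref{prop:rad} decreases in $n$ over this range. Hence $\Rad(\calN(\sqrt d/\eps))$ is $O(\eps^{-1}\Lambda^{-1/2})$ for $L=2$ and $O(\eps^{-1}\sqrt{\log(m)/\Lambda})$ for $L\geq3$. For large $C$, Fact~\ref{fact:rad} gives the claim.
\end{proof}

Among the networks \eqref{eq:network} with $\calF\leq\eps$, call a minimizer of $\max_\ell\normop{\mw_\ell}$ a \emph{spectral fit} and a minimizer of $\sum_\ell\normf{\mw_\ell}^2$ a \emph{Frobenius fit}. A nonzero spectral fit solves \eqref{eq:constrained} at the strongest weight decay that still allows training error $\eps$.

\begin{corollary}\label{cor:separation}
Under Assumptions~\ref{assume:data} and \ref{assume:dims}, each of the following holds with probability at least $1-\eps$. In (b) and (c), the target is the saturating neuron $y=\min(\sigma(\inprod{\ve_1}{\vz}),1)$, which has $\Var(y)>1/7$.
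\begin{enumerate}
\item[(a)] If $n\leq\ns/\Lambda$, spectral fits exist and all have $\calR\geq\Var(y)-2\eps$. Moreover, for every $\lambda>0$, problem \eqref{eq:constrained} has an $\eps$-optimal feasible point with $\calR\geq\Var(y)-2\eps$.
\item[(b)] If $n\geq\Lambda\ns$, every spectral fit has $\calR\leq2\eps$.
\item[(c)] If $n\geq CLd$, every Frobenius fit has $\calR\leq2\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Balance the layers of the network from Theorem~\ref{thm:threshold}(a), so that each has norm at most $(\eps\sqrt d)^{1/L}$. Spectral fits then exist by compactness, and they lie in $\calN(\eps\sqrt d)$. If $\lambda^{-L}\geq\eps\sqrt d$, the balanced network is feasible and $\eps$-optimal. Otherwise every feasible network lies in $\calN(\eps\sqrt d)$.

(b), (c) The target equals $\sqrt d\,\bigl(\sigma(\inprod{\ve_1}{\vx})-\sigma(\inprod{\ve_1}{\vx}-d^{-1/2})\bigr)$. It is nonnegative, so one neuron per layer carries it to depth $L$. The product of the Frobenius norms of this network is at most $3\sqrt d$. Comparing with its balanced version shows that every spectral fit lies in $\calN(3\sqrt d)$, and Theorem~\ref{thm:threshold}(b) applies. By the AM--GM inequality, the same comparison shows that every Frobenius fit has $\prod_\ell\normf{\mw_\ell}\leq3\sqrt d$. Facts~\ref{fact:rad} and \ref{fact:grs} then give (c).
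\end{proof}

The same constructions determine how cheap memorization becomes further below the threshold.

\begin{theorem}\label{thm:cost}
Under Assumptions~\ref{assume:data} and \ref{assume:dims}, let $n\leq\ns/\Lambda$, and suppose that $n\geq m^2$ if $L\geq4$. Let $B_{\min}$ be the least cost of a network \eqref{eq:network} with $\calF\leq\eps$. With probability at least $1-\eps$,
\[
B_{\min}\leq\Lambda\bigl(1+\sqrt{nd/\ns}\bigr).
\]
If $y$ is a uniform sign independent of $\vx$, then with probability at least $1-\eps$,
\[
B_{\min}\geq\Lambda^{-1}\bigl(1+\sqrt{nd/\ns}\bigr).
\]
\end{theorem}

\begin{proof}
For $L\leq3$, the upper bound follows from Proposition~\ref{prop:shallow}. For $L\geq4$, let
\[
\ell:=\Bigl\lceil\frac{n\Lambda_0}{m^2}\Bigr\rceil\leq\frac{2n\Lambda_0}{m^2},\qquad K':=\Bigl\lfloor\min\Bigl(\frac L{2\ell},\frac d{8\Lambda_0}\Bigr)\Bigr\rfloor.
\]
Since $\Lambda\geq16\Lambda_0$, we have $K'\geq1$. Take $K'$ networks from Proposition~\ref{prop:deep} on disjoint sets of coordinates. Delay the input and output of the $k$th so that it has depth $L$ and does its computation within hidden layers $(k-1)\ell+1,\dots,k\ell$. Each then has cost at most $\eps$ and uses at most $4\Lambda_0$ neurons per layer outside that range.

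Their average has width at most $m/2+4\Lambda_0K'\leq m$. By \eqref{eq:lift}, its squared cost is at most
\[
\frac d{K'}\leq\frac{4d\ell}L+16\Lambda_0\leq16\Lambda_0\Bigl(1+\frac{nd}{Lm^2}\Bigr).
\]
By convexity, the average satisfies $\E[\mathbf{1}_\calE\calF]\leq56\eta$. We conclude as in Theorem~\ref{thm:threshold}(a).

For the lower bound, $\calF(f)\leq\eps\leq1/4$ implies $\frac1n\sum_iy_if(\vx_i)\geq1/2$. The supremum of this correlation over $\calN(1)$ is nonnegative and has mean $\Rad(\calN(1))$. By Markov's inequality, $B_{\min}\geq\eps/(2\Rad(\calN(1)))$ with probability at least $1-\eps$. Now use Proposition~\ref{prop:rad} together with the trivial bound $\Rad(\calN(1))\leq\sqrt2$.
\end{proof}

\subsection{The first step of \muon{}}\label{ssec:step}

The results above concern problem \eqref{eq:constrained}. At depth two, the scale $d^2$ also appears in the update of \muon{} at a random initialization.

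Let $L=2$, let $m\geq d$ be even, and let $y=\sgn\inprod{\ve_1}{\vx}$. Initialize $\mw_1=(0,\mw)$, where the first $m/2$ rows of $\mw$ are independent $N(0,\mi_d/m)$ vectors and the last $m/2$ repeat them. Let $\mw_2=\va^\top$, where $\va$ equals $1/\sqrt m$ on the first half and $-1/\sqrt m$ on the second. Then $f=0$.

With zero initial momentum, \muon{} moves $\mw_\ell$ in the direction $\msgn(-\nabla_\ell\calF)-\lambda\mw_\ell$. Let $\delta_{\textup{train}}$ and $\delta_{\textup{test}}$ be the rates of decrease of $\calF$ and $\calR$ in this direction.

\begin{theorem}\label{thm:step}
For all $n\geq d$ and $\lambda\geq0$,
\[
\E\,\delta_{\textup{train}}\geq\sqrt{\frac d{8n}},\qquad\E|\delta_{\textup{test}}|\leq\frac3{\sqrt d},\qquad\text{and hence}\qquad\frac{\E|\delta_{\textup{test}}|}{\E\,\delta_{\textup{train}}}\leq9\sqrt{\frac n{d^2}}.
\]
In the direction $-\nabla\calF$, the ratio of the two rates tends to $1$ in probability as $n/d\to\infty$.
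\end{theorem}

\begin{proof}
Almost surely no preactivation vanishes at a sample point, so $\calF$ is differentiable at the initialization. So is $\calR$, by dominated convergence. Since $f=0$ and $f$ is homogeneous in each matrix, weight decay contributes nothing to either rate. Thus
\[
\delta_{\textup{train}}=\sum_\ell\normtr{\nabla_\ell\calF},\qquad|\delta_{\textup{test}}|\leq\sum_\ell\normtr{\nabla_\ell\calR}.
\]
Let $\vs(\vx)$ be the entrywise product of $\va$ and $\sgn(\mw\vx)$, which is a unit vector. Then
\[
-\nabla_1\calF=\frac1n\sum_{i=1}^ny_i\bigl(\va+\vs(\vx_i)\bigr)\tx_i^\top.
\]
Deleting the first column cannot increase the nuclear norm. It leaves $\ma+\ms/n$, where $\ma:=\frac1n\sum_iy_i\va\vx_i^\top$, $\ms:=\sum_i\mz_i$, and $\mz_i:=y_i\vs(\vx_i)\vx_i^\top$. Negating all inputs preserves their law, fixes $\ma$, and negates $\ms$. The triangle inequality therefore gives $\E\delta_{\textup{train}}\geq\E\normtr{\ms}/n$.

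Given $\mw$, the $\mz_i$ are independent and centered. Hence $\E\normf{\ms}^2=n$, and expanding the fourth power gives
\[
\E\bigl[\Tr((\ms\ms^\top)^2)\mid\mw\bigr]\leq n\E\norm{\vx}^4+n^2\Bigl(\normf{\E_\vx\vs\vs^\top}^2+\normf{\E\vx\vx^\top}^2+\E\inprod{\vx_1}{\vx_2}^2\Bigr).
\]
Here we used that $\norm{\vx}$ is independent of $\vs(\vx)$. For unit vectors $\vu,\vv$,
\begin{equation}\label{eq:arcsin}
\bigl|\E[\sgn\inprod{\vu}{\vx}\sgn\inprod{\vv}{\vx}]\bigr|=\tfrac2\pi|\arcsin\inprod{\vu}{\vv}|\leq|\inprod{\vu}{\vv}|.
\end{equation}
It follows that $\E\normf{\E_\vx\vs\vs^\top}^2\leq2/m+1/d\leq3/d$, so $\E\Tr((\ms\ms^\top)^2)\leq3n+5n^2/d\leq8n^2/d$. H\"older's inequality for the singular values gives
\[
n=\E\normf{\ms}^2\leq(\E\normtr{\ms})^{2/3}(8n^2/d)^{1/3}.
\]
Thus $\E\normtr{\ms}\geq\sqrt{nd/8}$, which proves the first bound.

By oddness, $-\nabla_1\calR=\bigl(\E_\vx[y\vs],\ \va\,\E[y\vx]^\top\bigr)$ and $-\nabla_2\calR=(\mw\,\E[y\vx])^\top$, where $\norm{\E[y\vx]}=\sqrt{2/(\pi d)}$. Each of these three rank-one pieces has mean squared norm at most $1/d$; for the first piece use \eqref{eq:arcsin}. This proves the second bound.

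Finally, $\normf{\nabla\calR}\geq\sqrt{2/(\pi d)}$, while $\E\normf{\nabla\calF-\nabla\calR}^2\leq\frac4n\E(\norm{\tx}^2+\norm{\mw\vx}^2)=12/n$. Therefore $\inprod{\nabla\calR}{\nabla\calF}/\normf{\nabla\calF}^2\to1$ in probability as $n/d\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On Gaussian inputs, the spectral norm constraint of \muon{} starts to regularize a ReLU network at $d^2$, $md$, or $Lm^2$ samples, according to whether the depth is two, three, or more. From depth four on, this is essentially the number of parameters, and with fewer samples the constraint favors memorization over even a single neuron. In this model, an account of generalization by overparameterized networks trained with \muon{} must therefore use more than near-optimality in the constrained problem. The initialization, the gradient noise, and the full singular spectrum of the weights are natural candidates.

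\paragraph{Limitations.} Apart from Theorem~\ref{thm:step}, our results describe the constrained problem. We do not show that a run of \muon{} reaches its global minimum or finds our codes. The lower bounds concern squared error, so a nearly constant network could still have an informative sign. The factor $\Lambda$ is large at practical widths. Finally, the least cost of memorization for $L\geq4$ and $n$ far below $m^2$ remains open, although it does not affect the threshold.

\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Each $\psi_j$ is bounded, so it is constant to the left of $-R$. We can thus write
\[
\psi_j(u)=\psi_j(-R)+\sum_{k\leq P}c_{jk}\,\sigma(u-b_{jk}),\qquad|c_{jk}|\leq2\kappa,\quad|b_{jk}|\leq R.
\]
Use the hidden units $\sigma(1)$ and $\sigma(u_j/\sqrt r-b_{jk}/\sqrt r)$. In the first matrix, the column acting on the constant has norm at most $\sqrt{1+PR^2}$, and the remaining block has norm at most $\sqrt P$. In the second matrix, the corresponding bounds are $\sqrt2$ and $2\kappa\sqrt P$. The two matrices therefore have norms at most $3R\sqrt P$ and $4\kappa\sqrt P$.
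\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We smooth the indicator of the address into a trigonometric polynomial and then apply Lemma~\ref{lem:ridge}.

\emph{Smoothing.} Let $\delta:=\eta/(th)$, $\nu:=\lceil1/\delta\rceil$, and
\[
\Delta(\theta):=\frac1{2\nu+1}\sum_{|j|\leq\nu}\cos(2\pi j\theta).
\]
For $|\theta|\leq1/(6\nu)$ we have $\Delta(\theta)\geq1/2$. For $\delta\leq|\theta|\leq1/2$ we have $|\Delta(\theta)|\leq1/(2|\theta|(2\nu+1))\leq1/4$. Let $\mu$ be the probability density on $\T$ proportional to $\Delta^{2\omega}$. It is a trigonometric polynomial of degree $\rho:=2\omega\nu$. Its mass outside $[-\delta,\delta]$ is at most $3\nu4^{-\omega}\leq1/m$, since $\nu$ is mild.

For $\theta\in\T^u$, define $\Psi(\theta)\in\R^{h^u}$ by convolving the indicator of each product of arcs with $\mu^{\otimes u}$. Then $\Psi(\theta)$ is a probability vector. If all coordinates of $\vz$ are clear, the entry of $\Psi(\omega\vz)$ at $a(\vz)$ is at least $1-t/m$. Hence
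\[
\norm{\Psi(\omega\vz)-\ve_{a(\vz)}}\leq2t/m\leq\zeta/2.
\]

\emph{Fourier coefficients.} Let $\Phi(\theta)$ list $\cos(2\pi\xi\cdot\theta)$ and $\sin(2\pi\xi\cdot\theta)$ over all integer vectors $\xi\in[-\rho,\rho]^u$. For large $m$ we have $2\rho+1\leq h(\log m)^2$, so $\Phi$ has length
\[
r=2(2\rho+1)^u\leq2h^u\Upsilon^4\leq2D\Upsilon^4.
\]
Write $\Psi=\ma\Phi$, where the columns of $\ma$ are the real parts and the negated imaginary parts of the Fourier coefficients of $\Psi$. For a unit vector $\vw$, the function $\inprod{\vw}{\Psi}$ is the convolution of $\mu^{\otimes u}$ with a step function of $L^2$ norm $h^{-u/2}$. Parseval's identity gives $\norm{\ma^\top\vw}\leq h^{-u/2}$. Therefore $\normop{\sqrt r\ma}\leq2\Upsilon^2$.

\emph{Implementation.} If $\vz\in[-\omega,\omega]^u$, every argument $\omega\,\xi\cdot\vz$ lies in $[-R,R]$ with $R:=t\rho\omega^2$. Replace $\cos(2\pi\,\cdot)$ and $\sin(2\pi\,\cdot)$ by their linear interpolants on a uniform grid in $[-R,R]$ of mesh at most $\zeta/(8\pi\Upsilon^2)$, extended by constants. This changes $\Phi/\sqrt r$ by at most $\zeta/(4\Upsilon^2)$ in norm, so it changes $\Psi$ by at most $\zeta/2$. Call the resulting function of $\vz$ $\widetilde\Psi$.

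Both $R$ and the required number of breakpoints are mild. The linear map from $\vz$ to the $r$ arguments, divided by $\sqrt r$, has Frobenius norm at most $\omega\rho\sqrt t$, which is also mild. Composing this map with Lemma~\ref{lem:ridge} and then with $\sqrt r\ma$, keeping the constant coordinate throughout, gives the required network.
\end{proof}

\end{document}
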